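# Decentralized Preemption with Known Flow Endpoints: Queue Model, Algorithm and a Tight log log log L Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A high-priority connection on a route of $L$ links is admitted by preempting existing flows. Links that choose independently may remove far more flows than necessary, and earlier work reduces this waste by exchanging messages among neighbors. This work asks how much waste remains when no messages are sent, but each link knows where its own flows join and leave the route.

We show that the answer is a factor of $\Theta(\log\log\log L)$. A deterministic algorithm achieves this factor for contiguous flows of arbitrary lengths, provided that the ratio of flow costs and the number of flows a link must remove are bounded. No algorithm does better by more than a constant factor, even with shared randomness and flows of equal bandwidth and priority. When information travels $N$ hops, the optimal factor is of order $\log\log\log(L/N)$. A constant factor therefore requires a neighborhood proportional to the whole route.

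## I. Introduction

When a new connection finds too little bandwidth on its route, each congested link removes flows of lower priority. A flow removed at one link frees bandwidth at all of its links. The cost of preemption is therefore small only if the links tend to choose the same flows.

A central node can coordinate these choices, but it needs the state of the entire route [2]. Decentralized schemes let each link choose alone [3], [4]. Jeon and Ji [1] interpolate between the two through information exchange within a neighborhood. They bound the expected error when flow lengths are geometrically distributed, and leave the case of long-range dependent flows open.

In their formulation a link knows the identifier, priority and bandwidth of each of its flows. Suppose that it also stores two integers per flow: the positions at which the flow joins and leaves the route. Two issues arise: (a) *How well* can links coordinate from these integers alone? (b) *How much* does information exchange add?

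**Coordination perspective:** A link sees all flows that pass through it. It does not know which other flows its neighbors see, or which neighbors are congested. Familiar techniques give a factor $O(\log L)$ over the optimum. We know of no earlier bound of smaller order in $L$, and of no unbounded lower bound. Our results are as follows.

(a) *Queue model:* The choices of the links reduce to choices in a queue with only $O(\log L)$ time steps.

(b) *Algorithm:* A deterministic rule without messages is within a factor $O(\log\log\log L)$ of the centralized optimum (Theorems 1 and 3).

(c) *Lower bound:* Every algorithm without messages loses a factor of at least $(\frac12-o(1))\log_2\log_2\log_2 L$ (Theorem 2).

(d) *Trade-off:* Information exchange over $N$ hops only replaces $L$ by about $L/N$ (Corollary 1).

Section II formulates the problem, Section III develops the queue model, and Section IV gives the algorithm. Section V states the bounds, Section VI discusses related work, and Section VII concludes. Proofs are in the Appendix.

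## II. Preemption with Known Endpoints

### A. Example

Let all flows have the same bandwidth and priority, and let each congested link be short of one flow.

Suppose that one flow covers the route, every link also carries a one-link flow, and all links are congested. If identifiers are random and endpoints are unknown, a link cannot tell its two flows apart. At least $L/2$ flows are preempted on average, although one suffices.

Known endpoints resolve this example, but the obvious rules still fail. Let $L=3n$, and let flow $j$ occupy links $2j,\dots,2n+j$, for $1\le j\le n$.

(a) If each link removes its longest flow, link $2n+j$ removes flow $j$. Flow $n$ alone would serve all these links.

(b) If each link removes the flow that reaches farthest downstream, link $2j$ removes flow $j$. Flow $1$ alone would serve all these links.

Both rules lose a factor $L/3$. A better rule finds the largest dyadic block of links that contains the given link and lies inside some flow. It then removes the flow of smallest identifier containing that block. Every flow is a union of $O(\log L)$ dyadic blocks, so this rule loses a factor $O(\log L)$.

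### B. Problem Formulation

**Assumptions:** The route has nodes $1,\dots,L+1$, and link $x$ joins nodes $x$ and $x+1$. Each preemptable flow meets the route in a contiguous segment. A flow that joins at node $l$ and leaves at node $r$ occupies the links $[l,r)$. All intervals are sets of integers, and $\lg=\log_2$.

**Variables:** As in [1], flow $k$ has bandwidth $B^k$ and cost $\alpha_kB^k$. The new connection demands $c_{new}$, and link $x$ has unused bandwidth $B_x^0$. The *deficit* of link $x$ is $\max(0,c_{new}-B_x^0)$, and the link is *congested* if its deficit is positive. We put $c=\lceil c_{new}/\min_kB^k\rceil$, so any $c$ flows through a link meet its deficit.

**Problem statement:** Each link must choose flows through it whose total bandwidth meets its deficit. We assume that this is possible. A flow is preempted if at least one link chooses it. The objective is the total cost of the preempted flows.

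An instance is *uniform* if all flows have the same bandwidth $B$, $c_{new}=cB$, and every deficit is $0$ or $cB$.

Definition 1. *An algorithm has radius $N$ if the choice at link $x$ depends only on $x$, $L$, and the deficits and flows of the links within $N$ hops. The data of a flow include its endpoints. A randomized algorithm may also read a random string shared by all links. The ratio of an algorithm is the supremum, over instances, of its expected cost divided by the optimal cost.*

Decentralized preemption is the case $N=0$. An algorithm that communicates over $N_d$ hops for $i_{ter}$ iterations has radius $N_d\,i_{ter}$.

Definition 2. *A selection rule chooses one interval through each covered link $x$, using only $x$, $L$ and the intervals through $x$. Its spread is at most $\rho$ if, in every family of intervals, the links of any one member choose at most $\rho$ distinct intervals.*

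For equal costs and $c=1$, spread $\rho$ gives ratio at most $\rho$, since every congested link lies in a flow of the optimal solution.

**Goal:** We determine the order of the smallest possible ratio as a function of $L$ and $N$.

**Table I. Notations**

| Symbol | Meaning |
|---|---|
| $L$, $N$ | Number of links; radius of the algorithm |
| $c$ | Bound on the number of flows a link must remove |
| $\kappa$ | Largest flow cost divided by smallest flow cost |
| $h$ | $\lfloor\lg(L+1)\rfloor$ |
| $d$ | $\lceil\lg(\lfloor\lg h\rfloor+1)\rceil$, which is $\lg\lg\lg L+O(1)$ for large $L$ |

## III. Queue Model of Preemption Decisions

### A. Ranks and Pieces

The *rank* $\nu(u)$ of a positive integer $u$ is the exponent of $2$ in $u$. A finite nonempty interval $Y$ of positive integers has a unique element of largest rank, denoted $\operatorname{top}Y$. We write $\mu Y$ for that rank, and put $\mu\emptyset=-1$. Every node has rank at most $h$.

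Cut each flow $[l,r)$ at the node $\operatorname{top}[l,r]$. This gives at most two nonempty *pieces*. A piece $[l',r')$ is *falling* if $l'=\operatorname{top}[l',r']$, and *rising* if $r'=\operatorname{top}[l',r']$. Every piece has exactly one of these types.

List the distinct inclusion-maximal pieces as $P_j=[l_j,r_j)$, with both $l_j$ and $r_j$ strictly increasing. The maximal pieces through a link are consecutive in this list. The link can compute them from its own flows.

### B. Queues

Along a run of overlapping falling pieces, the ranks $\nu(l_j)$ decrease strictly. They can thus serve as a clock, which leads to the following model.

Definition 3. *A queue is a finite sequence of items $j$ with integer labels $1\le A_j\le G_j\le h$, where $A_j$ is strictly increasing. At time $T$, let $b(T)$ be the last item with $A_j\le T$. The window is*
$$W(T)=\{\,j\le b(T):\ G_i>T\text{ for all }i\in[j,b(T)]\,\},$$
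*and is empty if $b(T)$ does not exist. Its first item is $f(T)$. The queue is aligned if $G_j=\operatorname{top}[A_j,G_j]$ for all $j$.*

Item $j$ arrives at time $A_j$. At time $G_j$ it leaves and takes all earlier items with it.

The *life* of item $k$ is the set of times $T$ with $k\in W(T)$. A *queue rule* chooses an item of each nonempty window, using only $T$, $h$ and the labels in that window. Its *spread* is the largest number of distinct items chosen during one life.

## IV. Decentralized Preemption Algorithm

The algorithm consists of three rules, each of which calls the previous one.

### A. Rule 1: Aligned Queues

The ranks of all labels lie in $[0,2^d)$. A *block* is a dyadic subinterval of this range, so there are $d+1$ block sizes. At time $T$, put
$$p(T)=\operatorname{top}[A_{f(T)},T],\qquad q(T)=\nu(p(T)).$$
For $\alpha\le q(T)$, let $u_\alpha$ be the least multiple of $2^\alpha$ that is at least $A_{f(T)}$. Let $j_\alpha$ be the last item with $A_j\le u_\alpha$. Since $u_\alpha\le p(T)$, this item is in the window.

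A block $[\alpha,\beta]$ containing $q(T)$ is *safe* if $\nu(G_i)>\beta$ for all $i\in[j_\alpha,b(T)]$. Choose $j_\alpha$ for the largest safe block. If no block is safe, make the *default* choice, which is the last item with $A_j\le p(T)$.

### B. Rule 2: General Queues

Put $m_j=\operatorname{top}[A_j,G_j]$. An item of $W(T)$ is *old* if $m_j\le T$. Let $w_-$ and $w_+$ be the least and greatest values of $\nu(m_j)$ over the old items.

*Case 1: Old items exist and $w_-<w_+$.* Put $w=\operatorname{top}(w_-,w_+]$. Let $u$ be the greatest multiple of $2^w$ not exceeding $T$. Choose the last item with $A_j\le u$. It is in the window, because an old item $j$ with $\nu(m_j)=w_+$ has $A_j\le m_j\le u$.

*Case 2: Otherwise.* Let $W'(T)$ consist of the items of $W(T)$ after the last old item, or of all of $W(T)$ if none is old. This is the window of the aligned queue with labels $(A_j,m_j)$. If it is nonempty, apply Rule 1 to it. If it is empty, choose $b(T)$.

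### C. Rule 3: The Route

Let $P_a,\dots,P_b$ be the maximal pieces through link $x$.

(a) If both types occur, choose the last falling piece.

(b) If all are falling, put
$$T=h-\mu(x,r_b),\qquad A_j=h+1-\nu(l_j),\qquad G_j=h-\mu[r_{j-1},r_j) \tag{1}$$
for $a<j\le b$. Let $W$ be the set of $j\in(a,b]$ such that $G_i>T$ for all $i\in[j,b]$. If $W$ is empty, choose $P_b$. Otherwise choose the piece that Rule 2 returns for window $W$ at time $T$.

(c) If all are rising, apply (b) after reflecting the nodes by $u\mapsto2^{h+1}-u$. This reflection preserves ranks.

The link selects the flow of smallest identifier among those that have the chosen piece. It sends no messages, and its computation is polynomial in $\lg L$ and the number of its flows.

Each stage contributes one logarithm. Nodes become labels of size $\lg L$, labels become ranks of size $\lg\lg L$, and ranks are grouped into blocks of about $\lg\lg\lg L$ sizes.

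## V. Near-Optimality and Complexity

### A. Upper Bound

Lemma 1: *On aligned queues, Rule 1 has spread at most $5(d+1)$.*

Lemma 2: *On all queues, Rule 2 has spread at most $18d+11$.*

Theorem 1: *Rule 3 is a selection rule with spread at most*
$$\rho(L):=72d+50=72\lg\lg\lg L+O(1).$$

The proofs are in Appendices A–C.

### B. Lower Bound

We construct instances in which a link cannot tell whether its flows are the first few or the last few of a longer list.

Fix an integer $D\ge4$, and put $n=2^D$ and $\Lambda=2D+3$. A *train* $\mathcal T_s(z,u,i)$ is a list of $2^s$ flows, defined recursively.

- $\mathcal T_0(z,u,i)$ is the single flow $[\,z-2^{u+\Lambda^{i+1}},\,z)$.
- $\mathcal T_{s+1}(z,u,i)$ is $\mathcal T_s(z,u,i+2^s)$ followed by $\mathcal T_s(y+2^u,\,u-2\Lambda^i,\,i)$, where $y$ is the right endpoint of the last flow in the first half.

The *probe* of $\mathcal T_s(z,u,i)$ is the link $z-2^{u+2\Lambda^i}$. Put
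$$U=\Lambda^{(D+1)n},\qquad Z=2^{(D+2)U},\qquad L_D=(D+2)Z,$$
so that $\lg\lg\lg L_D=D+O(\lg D)$. The parameters range over the box
$$\Omega=(Z,(D+1)Z]\times(U,(D+1)U]\times[1,Dn].$$

Lemma 3: *Let $(z,u,i)\in\Omega$ and $1\le s<D$. The flows of $\mathcal T_D(z,u,i)$ lie on a route of $L_D$ links and share a link. Moreover:*

*(a) The first $2^s$ flows form $\mathcal T_s(z,u,i+n-2^s)$.*

*(b) The last $2^s$ flows form $\mathcal T_s(z+\Delta,\,u-2(D-s)\Lambda^i,\,i)$, where $\Delta\in[0,Z]$ does not depend on $z$.*

*(c) For each of these two subtrains, the flows through its probe are exactly its own flows.*

Theorem 2: *Let $c\ge1$ and $M=\lfloor L/(2N+1)\rfloor$. If $M\ge L_D$, every randomized algorithm of radius $N$ has ratio at least $(D-4)/2$. This holds already on uniform instances with $c2^D$ flows of equal cost. In particular, the ratio is at least $(\frac12-o(1))\lg\lg\lg M$ as $M\to\infty$.*

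The proofs are in Appendices D and E. The three logarithms match the three parameters of a train. The range of $u$ must be exponential in that of $i$, and the range of $z$ exponential in that of $u$. The loss is logarithmic in the range of $i$.

### C. General Bandwidths and Demands

Theorem 3: *(a) For arbitrary bandwidths and deficits, there is a deterministic algorithm of radius $N$ with ratio at most $2\kappa c^2\rho(\lceil L/(N+1)\rceil)$.*

*(b) For uniform instances, there is a deterministic algorithm of radius $0$ with ratio at most $\kappa(8\rho(L)+12)$, whatever the value of $c$.*

The proof is in Appendix F. By Theorems 2 and 3(b), the decentralized ratio for uniform instances with equal costs is $\Theta(\lg\lg\lg L)$, with constants independent of the demand of the new connection.

### D. Optimality and Complexity Trade-off

Theorems 2 and 3(a) give the following.

Corollary 1: *For fixed bounds on $c$ and $\kappa$, the best ratio of an algorithm of radius $N$, deterministic or randomized, is*
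$$\Theta\!\left(\lg\lg\lg\Big(16+\frac{L}{N+1}\Big)\right).$$

Three observations follow.

(a) Storing the endpoints of the flows lowers the decentralized ratio from $\Omega(L)$ to $\Theta(\lg\lg\lg L)$.

(b) Once endpoints are known, even a radius of $L^{0.99}$ does not change the order of the ratio.

(c) A bounded ratio is achievable if and only if $N=\Omega(L)$.

The number of flows can also be taken into account, as shown in Appendix G.

Corollary 2: *Let $c=\kappa=1$, $N=0$ and $L\ge16$. If each link carries at most $F$ flows, where $F\ge2$, the best randomized ratio is $\Theta(\min\{\lg F,\lg\lg\lg L\})$.*

## VI. Related Work and Discussions

**Connection preemption:** Garay and Gopal [2] prove that the centralized problem is NP-complete. The policies of [3] and [4] optimize at one link at a time. The objective, the per-link constraint and the question of a neighborhood trade-off come from Jeon and Ji [1]. Their bound is additive and concerns random short flows. Ours are multiplicative and concern arbitrary contiguous flows with known endpoints.

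**Covering with local information:** Papadimitriou and Yannakakis [5] study optimization by agents who each see part of the input. Universal set cover [6] assigns a set to each element before the demand is known, but the assignment may use the whole set system.

The closest algorithmic work is that of Gao et al. [7]. There, each point nominates the point of highest random priority in its range, which gives an $O(\log n)$-approximation for $n$ points on a line. The $O(\lg F)$ part of Corollary 2 is their argument. For ranges of one common size, known coordinates allow constant ratios [8], while without coordinates there is a deterministic lower bound of $\log^*$ type [9]. Theorem 2 shows that coordinates and randomness together do not give a constant ratio in our model, where lengths vary.

**Techniques:** Choosing the element of highest rank in an interval is standard; see, for example, [10]. Replacing a label by a bit position follows Cole and Vishkin [11]. The halving step in Theorem 2 resembles the lower bound for answering range queries with two precomputed terms [12].

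A tight triple logarithm also occurs in monotone minimal perfect hashing, with the upper bound due to Belazzougui et al. [13] and the lower bound to Assadi, Farach-Colton and Kuszmaul [14]. The hard distribution in [14] likewise uses doubly exponential scales. We know of no reduction between the two problems.

## VII. Conclusions

We have shown that links which know the endpoints of their flows can preempt within a factor $\Theta(\log\log\log L)$ of the optimum without communicating, and that this order is optimal. We have also determined how the factor depends on the radius of information exchange.

The results are asymptotic. We have not optimized the constant in Theorem 1, and at practical route lengths the dyadic rule of Section II-A has the better guarantee. It remains open whether the factor $c^2$ in Theorem 3(a) can be removed for unequal deficits. Our upper bounds do not cover flows that leave the route and rejoin it.

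## Appendix

We use two consequences of Definition 3. A nonempty life of item $k$ is a finite interval starting at $A_k$. For times $T\le T'$ in this life,
$$f(T)\le f(T')\le k\le b(T)\le b(T'), \tag{2}$$
and
$$f(T)<f(T')\ \Longrightarrow\ T<G_{f(T')-1}\le T'. \tag{3}$$
For (3), note that item $f(T')-1$ belongs to $W(T)$. It is missing from $W(T')$ although its successor is present.

### A. Proof of Lemma 1

Fix an item $k$, and consider only times in its life.

*Each block yields at most one item.* Suppose that the block $[\alpha,\beta]$ is used at times $T<T'$, and let $j$ be the choice at $T$.

If $j<f(T')$, put $i=f(T')-1$. Then $i\in[j,b(T)]$, so $\nu(G_i)>\beta$ by safety. By (3), $A_{f(T')}\le T<G_i\le T'$. Hence $q(T')>\beta$, a contradiction.

So $j\ge f(T')$, and $A_{f(T)}\le A_{f(T')}\le A_j\le u_\alpha(T)$. Thus $u_\alpha$ is the same at both times, and so is the choice.

*Early times.* Call $T$ early if $p(T)\le A_k$, and late otherwise.

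Suppose that $f(T)>f(A_k)$, and put $i=f(T)-1$. By (3), $G_i\in(A_k,T]$. Since the queue is aligned, $G_i$ outranks every integer in $[A_i,A_k]$. Hence $T$ is late.

At all early times, therefore, $p(T)=\operatorname{top}[A_{f(A_k)},A_k]$. These times use at most $d+1$ blocks and one default choice.

*Late times.* Here $p(T)=\operatorname{top}(A_k,T]$. So $q(T)$ is nondecreasing over late times, and it determines $p(T)$. Let $T_-$ and $T_+$ be the first and last late times, and put $q_\pm=q(T_\pm)$.

We claim that at a late time $T$, every block $[\alpha,\beta]$ with $q_-<\alpha\le q(T)\le\beta<q_+$ is safe.

First, $[A_{f(T)},A_k]\subseteq[A_{f(T_-)},T_-]$ contains no multiple of $2^\alpha$. So $u_\alpha>A_k$ and $j_\alpha\ge k$. Next, $p(T_+)>T$ because $q(T)<q_+$. By (2), each $i\in[j_\alpha,b(T)]$ is in $W(T_+)$. Hence
$$A_i\le T<p(T_+)\le T_+<G_i.$$
Alignment gives $\nu(G_i)>q_+>\beta$, which proves the claim.

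Applied to singleton blocks, the claim shows that the default is used only if $q(T)\in\{q_-,q_+\}$. This gives at most two items.

A block that is used is either the whole range or has an unsafe parent. By the claim, such a parent contains $q_-$ or $q_+$. This gives at most $4d+1$ blocks.

The total is at most $(d+2)+2+(4d+1)=5(d+1)$. ∎

### B. Proof of Lemma 2

An old item $j$ has $m_j=\operatorname{top}[A_j,T]$. For old items $j<j'$, it follows that either $m_j=m_{j'}$, or else $m_j<A_{j'}$ and $\nu(m_j)>\nu(m_{j'})$. In Case 2, therefore, all old items have the same value of $m_j$.

Fix an item $k$ with life $[A_k,T_e]$. Call a time in this life *ripe* if the window has an old item $i\ge k$. If ripe times exist, fix such an item $i$ at the first of them. By (2), it stays in the window, and stays old, until $T_e$.

*Case 1.* Let $j$ and $j'$ be the first and last old items. Then $\nu(m_j)=w_+$, $\nu(m_{j'})=w_-$ and $m_j<A_{j'}$.

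At a ripe time, $\nu(m_i)\in[w_-,w_+]$. At an unripe time, $j'<k$ and so $m_j<A_k$. Let $i'$ be the last item before $k$ with $m_{i'}<A_k$. Then $j\le i'<k$, so $i'$ is in the window and is old. Hence $\nu(m_{i'})\in[w_-,w_+]$.

Thus $[w_-,w_+]$ always contains one of two fixed numbers $v$. Given $v$ and $\nu(w)$, the number $w$ is either the greatest multiple of $2^{\nu(w)}$ not exceeding $v$, or the least one above $v$. Since $\nu(w)<d$, there are at most $4d$ values of $w$.

The interval $[A_{j'},G_{j'}]$ contains $T$ and no multiple of $2^w$. It also contains $A_k$ if $j'\le k$, and $T_e$ if $j'>k$. So $u$ is the greatest multiple of $2^w$ not exceeding $A_k$, or the greatest one not exceeding $T_e$. Since $u$ determines the choice, Case 1 gives at most $8d$ items.

*Case 2.* At unripe times, $k\in W'(T)$. By Lemma 1, these times give at most $5(d+1)$ items.

For ripe times, let $k'$ be the last item of the queue with $m_{k'}=m_i$. We have $k'\ge k$ and $A_{k'}\le m_i\le T$. So $k'$ is in the window and is its last old item. Either $W'(T)$ is empty and $k'$ is chosen, or $k'+1\in W'(T)$. These times give at most $1+5(d+1)$ items.

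The total is at most $18d+11$. ∎

### C. Proof of Theorem 1

Every flow is covered by at most two maximal pieces. It suffices to show that the links of a maximal piece $P_k$ choose at most $36d+25$ distinct pieces.

*Links that see both types.* Among the maximal pieces through a link, a rising piece $[l,r)$ cannot precede a falling piece $[l',r')$. Otherwise $l<l'<r<r'$, and each of $r$ and $l'$ would outrank the other.

If $P_k$ is falling, these links therefore choose the last piece of the run of consecutive falling pieces containing $P_k$. If $P_k$ is rising, they choose the last falling piece before it. In either case they contribute one piece.

*The queue.* By reflection, assume that $P_k$ is falling. Let $X$ be the set of its links that see only falling pieces. Together these links see a range $P_{a_0},\dots,P_{b_0}$, in which consecutive pieces share a link. Put $z=r_{b_0}$.

Since $l_{j+1}\in(l_j,r_j)$, induction shows that $l_j$ outranks every node in $(l_j,z]$. In particular, the labels (1) for $j\in(a_0,b_0]$ satisfy $1\le A_j\le G_j\le h$, with $A_j$ strictly increasing. They form a queue.

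Let $x\in X$ see $P_a,\dots,P_b$. Put $t=\mu(x,r_b)$ and $T=h-t$. We check that the set $W$ computed by link $x$ is the window $W(T)$ of this queue.

- Since $\nu(l_b)>t$, all items up to $b$ have arrived by time $T$.
- If $b<b_0$, then $l_{b+1}\in(x,r_b)$. So $\nu(l_{b+1})\le t$, and item $b+1$ has not arrived.
- If $a>a_0$, then $r_{a-1}\le x$. So $(x,r_b)\subseteq\bigcup_{j=a}^b[r_{j-1},r_j)$, and some $j\in[a,b]$ has $G_j\le T$.

Hence $W(T)\subseteq(a,b]$ and $W=W(T)$. The first two points also show that $t$ determines $b$, and thus the choice.

*Counting.* We have $t=\mu(x,z)$. This is trivial if $b=b_0$. Otherwise $l_{b+1}\in(x,r_b)$ outranks all later nodes up to $z$.

Since $x<r_k$, it follows that $t\ge t^*:=\mu[r_k,z)$. The links with $t=t^*$ contribute one piece.

If $t>t^*$, then $G_j>T$ for all $j\in(k,b]$. If $b>k$, this gives $k+1\in W(T)$. If $b=k$, then either $k\in W(T)$, or the window is empty and $P_k$ is chosen. By Lemma 2, applied to the lives of $k$ and $k+1$, these links contribute at most $2(18d+11)+1$ pieces.

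The total is at most $36d+25$. ∎

### D. Proof of Lemma 3

Consider any subtrain $\mathcal T_{s'}(z',u',i')$ in the recursion, including the whole train. Its flows have the form $\mathcal T_0(\cdot,u_e,e)$ with $i'\le e<i'+2^{s'}$. The number $u_e$ arises from $u'$ by at most $D$ subtractions, each of size at most $2\Lambda^e$. Since $\Lambda-2D=3$,
$$2^{u'+3\Lambda^e}\ \le\ \text{length of flow }e\ \le\ 2^{u'+\Lambda^{e+1}}. \tag{4}$$
The right endpoints increase from $z'$ in steps of at most $2^{u'}$. They lie in $[z',z'+n2^{u'}]$.

For the whole train, $2D\Lambda^e\le\Lambda^{e+1}\le U<u$. So all exponents are positive integers. All lengths, and also $n2^u$, are at most $Z$. Hence all endpoints lie in $[1,L_D]$.

Every flow of a subtrain contains the probe of that subtrain. Indeed, its right endpoint is at least $z'$. By (4) and $n\le2^{2\Lambda^{i'}}$, its left endpoint is at most
$$z'+n2^{u'}-2^{u'+3\Lambda^{i'}}\le z'-2^{u'+2\Lambda^{i'}}.$$
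In particular, all flows share the probe of the whole train.

Parts (a) and (b) follow by taking the first half, or the second half, $D-s$ times. Changing $z$ only translates the train, so $\Delta$ does not depend on $z$.

For (c), it remains to exclude the other flows. In case (a), put $i'=i+n-2^s$. Any other flow has $e<i'$. Its length is at most $2^{u+\Lambda^{i'}}$ by (4), and its right endpoint is at least $z$. So it starts after the probe $z-2^{u+2\Lambda^{i'}}$.

In case (b), the subtrain is a second half $\mathcal T_s(y+2^{u'},u'-2\Lambda^i,i)$, and its probe is exactly link $y$. All earlier flows have right endpoint at most $y$, so they do not contain this link. ∎

### E. Proof of Theorem 2

First let $N=0$. For $\theta\in\Omega$, form an instance from $c$ copies of each flow of $\mathcal T_D(\theta)$, all of unit bandwidth and cost. The identifier of a flow consists of its endpoints and its copy number. Links that carry a flow have deficit $c$, and the others have deficit $0$.

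The intervals share a link, so two of them cover their union. The optimal cost is thus at most $2c$.

Fix the random string of the algorithm. For $1\le s<D$, let $\phi_s(\theta)$ and $\psi_s(\theta)$ be the parameter triples in parts (a) and (b) of Lemma 3. Both maps are injective, since one can recover $i$, then $u$, then $z$.

The map $\phi_s$ changes only $i$, by at most $n$. The map $\psi_s$ decreases $u$ by at most $U$ and increases $z$ by at most $Z$. They therefore send at least $(1-1/D)|\Omega|$ and $(1-2/D)|\Omega|$ points into $\Omega$, respectively. Hence
$$|\phi_s(\Omega)\cap\psi_s(\Omega)|\ge(1-3/D)|\Omega|.$$

Let $\omega$ be in this intersection. By Lemma 3(c), the probe of $\mathcal T_s(\omega)$ has the same information in the instances $\phi_s^{-1}(\omega)$ and $\psi_s^{-1}(\omega)$. In both, it preempts $c_1$ copies from the first half of $\mathcal T_s(\omega)$ and $c_2$ from the second half, where $c_1+c_2\ge c$.

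Count the $c_2$ copies in instance $\phi_s^{-1}(\omega)$. There they have positions in $(2^{s-1},2^s]$ within the whole train. Count the $c_1$ copies in instance $\psi_s^{-1}(\omega)$, where they have positions in $(n-2^s,n-2^{s-1}]$.

For $1\le s<D$, all these ranges are disjoint. So no preempted flow of any instance is counted twice, and the average cost over $\Omega$ is at least
$$c(D-1)(1-3/D)\ge c(D-4).$$
Averaging over the random string shows that some instance has at least this expected cost. The ratio is at least $(D-4)/2$.

For general $N$, take these instances on $M$ links and replace each link by $2N+1$ consecutive links. Give the original deficit to the middle link of each group, and deficit $0$ to all other links. The information within $N$ hops of a middle link is determined by the information of the original link. The same count therefore applies.

The last assertion follows by taking the largest $D$ with $L_D\le M$. ∎

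### F. Proof of Theorem 3

Let $O$ be an optimal set of flows. We bound the number of preempted flows by a multiple of $|O|$. Passing to costs loses a factor of at most $\kappa$.

*Part (a).* Divide the route into $M=\lceil L/(N+1)\rceil$ segments of at most $N+1$ links, and put $\rho=\rho(M)$. Each link knows its whole segment. Represent each flow by the interval of segments that it spans completely.

Order the nonempty intervals by inclusion, breaking ties by identifier. Layer $1$ consists of the maximal ones, layer $2$ of the maximal ones among the rest, and so on. A segment can compute the layer of each flow that spans it. Within a layer, left and right endpoints have the same order. Every flow in a layer $t'\ge t$ is contained, as an interval of segments, in a flow of layer $t$.

A segment lists its spanning flows layer by layer. Within each layer, it starts with the flow that Rule 3 selects from that layer, and continues by distance from this flow in the endpoint order. It takes the shortest initial part of the list whose bandwidth meets its largest deficit. This part has at most $c$ flows, all in the first $c$ layers.

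If the whole list is insufficient, the segment takes all of it, together with a smallest set of other flows that satisfies its links. Each link preempts the taken flows that pass through it.

Say that a flow of $O$ *cuts* a segment if it meets the segment without spanning it. Each flow cuts at most two segments. A cut segment takes at most $c$ spanning flows. The number of other flows it takes is at most the number of flows of $O$ that cut it. So the cut segments take at most $(2c+2)|O|$ flows in all.

In an uncut segment, the spanning flows of $O$ meet the largest deficit, so the list suffices. Suppose that the segment takes a flow of layer $t$. Then its spanning flows in earlier layers are insufficient, so some flow of $O$ in a layer $t'\ge t$ spans it.

All such segments therefore lie in at most $|O|$ flows of layer $t$. By Theorem 1, they start layer $t$ at no more than $\rho|O|$ distinct flows. Every flow they take from this layer is within distance $c-1$ of a starting flow.

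Summing over $t\le c$, the total is at most
$$\big(c(2c-1)\rho+2c+2\big)|O|\le2c^2\rho|O|.$$

*Part (b).* Put $\rho=\rho(L)$. Call an interval of links *thick* if at least $c$ flows contain it. A congested link can compute the maximal thick intervals through it. It applies Rule 3 to this family and obtains an interval $K$.

Let $S(K)$ consist of all flows that properly contain $K$. If there are fewer than $c$, add flows equal to $K$, in order of identifier, until there are $c$. The link preempts $c$ flows of $S(K)$.

Let $K_1,\dots,K_m$ be the distinct selected intervals in endpoint order, and put $S_i=S(K_i)$. Let $x_i$ be a congested link that selects $K_i$. The selected intervals through any one link are covered by the first and last of them. By Theorem 1, there are at most $2\rho$ such intervals.

By maximality, fewer than $c$ flows contain $K_i$ and extend it to the left. The same holds on the right, so $|S_i|\le2c$.

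For $1<i<m$, let $Y_i$ be the smallest interval containing $K_{i-1}$ and $K_{i+1}$. Let $e_i$ be the number of flows containing $Y_i$. These flows extend $K_i$ on both sides, so $e_i<c$ and $|S_i|\le2c-e_i$. They also belong to $S_i\cap S_{i+1}$. Therefore
$$|S_i\setminus S_{i+1}|\le2(c-e_i).$$

At least $c-e_i$ flows of $O$ pass through $x_i$ without containing $Y_i$. Each of them has its first or last link in $Y_i$.

A link lies in at most $2\rho+2$ of the intervals $Y_i$. Indeed, a link in both $Y_i$ and $Y_{i'}$ lies in $K_j$ for every $i<j<i'$. Hence $\sum_i(c-e_i)\le2(2\rho+2)|O|$.

If any link is congested then $|O|\ge c$, and so
$$\Big|\bigcup_iS_i\Big|\le4c+2\sum_{1<i<m}(c-e_i)\le(8\rho+12)|O|.\qquad∎$$

### G. Proof of Corollary 2

For the lower bound, apply Theorem 2 with the largest $D$ such that $2^D\le F$ and $L_D\le L$. If there is no such $D\ge5$, the trivial bound $1$ suffices.

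For the upper bound, Theorem 1 gives $O(\lg\lg\lg L)$. To obtain $O(\lg F)$, follow [7]. Give the distinct maximal flow intervals shared independent random priorities, and let each congested link choose the one of highest priority through it.

The links of a fixed maximal interval see ranges of at most $F$ consecutive maximal intervals, all containing the fixed one. An interval at distance $t$ from it in the endpoint order can be chosen only if it has the highest priority among $t+1$ specified intervals. The expected number of distinct choices is thus at most $2\sum_{t<F}1/(t+1)=O(\lg F)$. Summing over the flows of an optimal solution completes the proof. ∎
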